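# A Shrinking-Grid Control for Joint Learning and Multi-Product Pricing with Finite Resource Capacity: Optimal Revenue Loss with a Bounded Number of Reviews

Claude

*Autonomous unpublished manuscript*

We consider a seller who prices $n$ products that share finite resources and who does not know the form of the demand function. When the season and the capacities are scaled by $k$, Chen, Jasin and Duenyas obtained an expected revenue loss of $\mathcal O(k^{1/2+\epsilon}\log k)$ for sufficiently smooth demand, using a control that reacts to sales in every period of its exploitation phase. Later controls reach $\sqrt k$ up to logarithmic factors, but they too review the sales data a number of times that grows with $k$. Under the assumptions of Chen, Jasin and Duenyas, we show that a *Shrinking Grid Control* has loss $\mathcal O(\sqrt k)$ with a number of reviews that does not depend on $k$. Three reviews suffice if demand is smooth enough. More generally, for every number of reviews $B$ and every smoothness order $s\ge3$, we give an explicit exponent $\gamma$ for which the control has loss $\mathcal O(k^\gamma)$. For $n\ge 2$ we prove a matching lower bound for all controls with $B$ reviews.

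*Key words:* revenue management; nonparametric learning; limited adaptivity; minimax lower bound; asymptotic analysis

## 1. Introduction.

Airlines, hotels and seasonal retailers sell a fixed stock over a fixed season, and they use prices to steer how fast it is consumed. Doing this well requires knowledge of the demand function, which often has to be inferred from the sales of the same season. The seller then has two reasons to consult the data: to find the right prices, and to keep consumption on course. Each such *review* means collecting sales records, refitting a model and approving a new plan. This paper asks *how small the revenue loss can be when only a few reviews are allowed*, in a network with several products, several resources and nonparametric demand.

**Literature review.** With known demand, Gallego and van Ryzin [9] show that a static price loses $\mathcal O(\sqrt k)$ in a problem of size $k$. Jasin [11] reduces this to $\mathcal O(\log k)$ by spreading past deviations of sales over the remaining periods. With unknown demand, a worst-case loss of $\Omega(\sqrt k)$ is unavoidable ([2], [4], [12]).

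For nonparametric networks, Besbes and Zeevi [3] explore, review once and commit. For demand of smoothness $s$, their loss is of order $k^{(2s+n)/(3s+n)}$ up to a logarithmic factor. Our starting point is the Nonparametric Self-adjusting Control (NSC) of Chen, Jasin and Duenyas [6], which combines spline estimation with the price corrections of [11]. For smoothness index $s\ge4$, the best bound given by their Theorem 1 is
$$\mathcal O\big(k^{(s+n)/(2s+n-2)}\log k\big).\tag{1}$$
The exponent tends to $1/2$ as $s$ grows, but is close to one if $n$ is large relative to $s$.

Miao and Wang [13] reach $\tilde{\mathcal O}(n^{3.5}\sqrt k)$, where $\tilde{\mathcal O}$ hides logarithmic factors. They later obtain $\tilde{\mathcal O}(n^{3.25}\sqrt k)$ with a logarithmic number of policy updates [14], and Chang et al. [5] lower the leading term to $\tilde{\mathcal O}(n^{2.25}\sqrt k)$. These are the best published guarantees that we know. In each of them the number of reviews is unbounded in $k$.

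Results on limited adaptivity suggest that such growth might be necessary. Order $\log\log k$ batches are needed for the optimal rate in multi-armed bandits ([15], [10]) and in Lipschitz bandits [8]. For networks with finitely many prices, Simchi-Levi, Xu and Zhao [17] show that order $\log\log k$ price switches are necessary and sufficient. We show that smooth demand on a continuum of prices behaves differently.

Several of our tools have earlier sources. Locating the maximum of a smooth regression function by sampling in a few stages on shrinking regions is studied by Belitser, Ghosal and van Zanten [1], in a setting with no revenue loss and no capacity constraints. Estimating demand by a quasi-interpolant [16] and optimizing the estimate follows [6]. Our inventory correction is a one-time version of that in [11]. Nested families of hard functions are used for batched convex optimization by Duchi, Ruan and Yun [7], and an argument based on the first overlong batch appears in [10].

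**Contributions and organization.** We make two contributions.

1. We construct a control with $B$ reviews whose loss is $\mathcal O(k^\gamma)$, with no logarithmic factor and with $\gamma$ given by an explicit recursion (Theorem 1). Two reviews already improve the exponent in (1). The loss is $\mathcal O(\sqrt k)$ with at most $1+\lceil\log(s+n/2)/\log(s-1)\rceil$ reviews.
2. We prove that these exponents are optimal, even for randomized controls that choose their review dates adaptively (Theorem 2). For $n\ge2$ this determines the exact number of reviews needed for square-root loss. The exponents also show how the difficulty depends on the number of binding resources.

The model is in §2 and three supporting lemmas are in §3. We state the control and the theorems in §4, prove them in §5 and §6, and conclude in §7.

## 2. Problem formulation.

We use the model of [6] and add a limit on reviews.

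### 2.1. Notation.

We write $|\cdot|$ for the Euclidean norm and its operator norm, $|\cdot|_\infty$ for the maximum norm, and $\mathsf{Ball}(x,b)$ for a closed Euclidean ball. A prime denotes transposition, $\mathbf e$ is the vector of ones, $\preceq$ is the componentwise order, and $x_+=\max\{x,0\}$. The letters $K$ and $\kappa$ denote positive constants that do not depend on $k$ and may change from line to line.

### 2.2. The model.

There are $n$ products and $m$ resources. The consumption matrix $A\in\mathbb R_+^{m\times n}$ has full row rank. The problem of size $k$ has $N=kT$ periods and initial capacity $kC=Nc$, where $c=C/T$.

In period $t$ the seller posts a price $p_t$ from a box $\mathcal P\subset\mathbb R^n$. At most one unit is sold, so the sales vector $D_t$ is zero or a coordinate vector. Given the past and $p_t$, its mean is $\lambda(p_t)$. The function $\lambda$ is unknown and does not depend on $k$. Put $\Delta_t=D_t-\lambda(p_t)$ and $r(p)=p\cdot\lambda(p)$. As in [6], the set $\Lambda=\lambda(\mathcal P)$ is convex and the following conditions hold.

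**R1.** $\lambda$ has Lipschitz second derivatives and a twice continuously differentiable inverse $p^*:\Lambda\to\mathcal P$.

**R2.** Each product has a known feasible turn-off price at which its demand is zero, whatever the other prices.

**R3.** The Hessian of $\phi(y)=y\cdot p^*(y)$ has its eigenvalues between two negative constants on $\Lambda$.

We measure smoothness by an integer $s\ge3$ for which the following holds.

**S.** The partial derivatives of $\lambda$ of order $s-1$ are Lipschitz on $\mathcal P$.

By R1, the choice $s=3$ is always valid. So is $s=\bar s$, whenever the smoothness index $\bar s$ of [6] is at least three.

### 2.3. Admissible controls and reviews.

A *control with $B$ reviews* divides the season into $B+1$ consecutive batches, some of which may be empty. At the start of a batch it chooses the length of the batch and a *scheduled price* for each of its periods. These choices may be random and may use everything observed so far.

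Within a batch the schedule is followed, with one exception. If the remaining capacity cannot supply a product, that product is *closed*: its price is replaced by its turn-off price. The capacity constraints therefore hold almost surely.

### 2.4. The deterministic formulation and performance metric.

Let $p^D$ solve
$$r^D=\max_{p\in\mathcal P}\{r(p):A\lambda(p)\preceq c\},$$
and put $\lambda^D=\lambda(p^D)$. The last assumption taken from [6] is:

**R4.** $p^D$ is an interior point of $\mathcal P$.

Resource $i$ is *binding* if $(A\lambda^D)_i=c_i$. The *expected revenue loss* of a control $\pi$ is
$$\rho^\pi(k)=Nr^D-\mathbb E\sum_{t=1}^Np_t\cdot D_t .$$

By R1 and R4, $\lambda$ is bi-Lipschitz and $\lambda^D$ is interior to $\Lambda$. In particular, $A\lambda^D$ has positive entries. The optimality conditions give $\mu\succeq0$ with $\nabla\phi(\lambda^D)=A'\mu$ and $\mu'(c-A\lambda^D)=0$. Define
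$$\Gamma(p)=r^D-r(p)+\mu'(A\lambda(p)-c)=\phi(\lambda^D)-\phi(\lambda(p))+\nabla\phi(\lambda^D)\cdot(\lambda(p)-\lambda^D).$$
By R3,
$$\kappa|p-p^D|^2\le\Gamma(p)\le K|p-p^D|^2\qquad(p\in\mathcal P).\tag{2}$$
For any non-anticipating price sequence, summing the definition of $\Gamma$ gives
$$Nr^D-\mathbb E\sum_tp_t\cdot D_t=\mathbb E\Big[\sum_t\Gamma(p_t)+\mu'\Big(Nc-A\sum_tD_t\Big)\Big].\tag{3}$$

## 3. Supporting technical results.

### 3.1. Grid approximation.

Fix a smooth function $\psi$ with compact support in $(-1,1)^n$ whose integer translates sum to one. Let $f$ be a function on the grid $b\mathbb Z^n$. For a grid point $x$, let $P_xf$ be the polynomial of degree at most $s-1$ in each variable that interpolates $f$ on $x+b\{0,\dots,s-1\}^n$. Define
$$\mathcal Sf(p)=\sum_{x\in b\mathbb Z^n}\psi\Big(\frac{p-x}{b}\Big)P_xf(p).$$
The value and derivatives of $\mathcal Sf$ at $p$ involve only grid points $z$ with $|z-p|_\infty<sb$. We call these the *neighbors* of $p$.

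For $\mathcal Z\subset b\mathbb Z^n\cap\mathcal P$, let $\mathcal U(\mathcal Z)$ be the set of points whose neighbors all lie in $\mathcal Z$. This is a compact subset of $\mathcal P$, and data on $\mathcal Z$ determine $\mathcal Sf$ on it.

**Lemma 1.** *If $p\in\mathcal U(\mathcal Z)$ and $|f(z)-\lambda(z)|\le e$ at every neighbor $z$ of $p$, then*
$$|\mathcal Sf(p)-\lambda(p)|+b\,|\nabla\mathcal Sf(p)-\nabla\lambda(p)|\le K(e+b^s).$$

*Proof.* By linearity and translation invariance, $\mathcal Sf(p)=\sum_z\Psi((p-z)/b)f(z)$ for a fixed smooth $\Psi$ supported in $(-s,s)^n$. Let $P$ be the Taylor polynomial of $\lambda$ at $p$ of degree $s-1$. Then $\mathcal SP=P$, and $|f-P|\le e+Kb^s$ at the neighbors of $p$ by S. Now evaluate $\mathcal S(f-P)$ and its derivative at $p$. □

### 3.2. Stability analysis.

For an estimate $\tilde\lambda$ defined on a compact set $\mathcal U\subset\mathcal P$, consider
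$$(\tilde{\mathbf P})\qquad\max_{p\in\mathcal U}\{p\cdot\tilde\lambda(p):A\tilde\lambda(p)\preceq c\}.$$
The next result is a local counterpart of Lemma 2 of [6]. It needs accurate derivatives only near $p^D$, and it also bounds the value of unused capacity.

**Lemma 2.** *There is $\epsilon_0>0$ with the following property. Let $b\le\epsilon_0$ and $\mathsf{Ball}(p^D,b)\subset\mathcal U$. Let $\tilde\lambda$ be continuously differentiable, with $|\tilde\lambda-\lambda|\le\epsilon_0b^2$ on $\mathcal U$.*

*(a) If $|y-\lambda^D|\le\epsilon_0b$, then $\tilde\lambda(p)=y$ has a solution in $\mathcal U$, and all such solutions lie in $\mathsf{Ball}(p^D,b)$.*

*(b) Suppose also that $|\tilde\lambda-\lambda|+|\nabla\tilde\lambda-\nabla\lambda|\le e$ on this ball. Then $\tilde{\mathbf P}$ is feasible, and every optimal solution $\hat p$ satisfies*
$$|\hat p-p^D|\le Ke,\qquad\mu'(c-A\tilde\lambda(\hat p))\le Ke^2.$$

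*Proof.* (a) Since $p^*$ is Lipschitz, for small $\epsilon_0$ the map $p\mapsto p^*(y+\lambda(p)-\tilde\lambda(p))$ sends the ball into itself. Brouwer's theorem gives a fixed point, which is a solution. Any solution has $|\lambda(p)-\lambda^D|\le\epsilon_0(b+b^2)$ and hence lies in the ball.

(b) By (a), there is $p^\circ$ in the ball with $\tilde\lambda(p^\circ)=\lambda^D$. It is feasible for $\tilde{\mathbf P}$, and $|p^\circ-p^D|\le K\min\{e,\epsilon_0b^2\}$. With $E(p)=(p-A'\mu)\cdot(\tilde\lambda(p)-\lambda(p))$, we have
$$p\cdot\tilde\lambda(p)=r^D-\Gamma(p)+E(p)-\mu'(c-A\tilde\lambda(p)).$$
Comparing $\hat p$ with $p^\circ$ gives
$$\Gamma(\hat p)+\mu'(c-A\tilde\lambda(\hat p))\le\Gamma(p^\circ)+E(\hat p)-E(p^\circ).$$
Both terms on the left are nonnegative. The right side is at most $K\epsilon_0b^2$, so for small $\epsilon_0$, (2) places $\hat p$ in the ball. There $|\nabla E|\le Ke$, so the right side is also at most $Ke^2+Ke|\hat p-p^D|$. Both claims follow from (2). □

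### 3.3. The accuracy exponents.

Fix $q\in\{0,\dots,n\}$, which will be the number of binding resources, and put $d=n-q$. Let $u_0=v_0=a_0=0$. For $j\ge1$, let $u_j$ be the unique positive solution of
$$2su+d\,(u-a_{j-1})_++q\,(u-v_{j-1})_+=1+2a_{j-1},\tag{4}$$
and put $v_j=su_j$ and $a_j=\min\{(s-1)u_j,\,1/2\}$. Define
$$\gamma_B(q)=\frac1{1+v_B}\quad\text{for }q\ge1,\qquad\gamma_B(0)=\frac1{1+2a_B},$$
where each formula uses the sequences for its own value of $q$. Let $B^*$ be the least $B$ with $\gamma_B(1)=1/2$.

**Lemma 3.** *The following hold for $j,B\ge1$.*

*(a) Either $u_j\ge a_{j-1}$ and $a_j=(s-1)u_j$, or else $u_j<a_{j-1}$, $a_j=1/2$ and $v_j=1/2+a_{j-1}$.*

*(b) $2a_{j-1}\le v_j\le2a_j$, and the first inequality is strict if $a_{j-1}<1/2$. Moreover, $v_j=1$ if and only if $a_{j-1}=1/2$. In particular, $1/2\le\gamma_B(q)<1$.*

*(c) With $j_0=\lceil\log(s+n/2)/\log(s-1)\rceil$, we have $\max\{3,j_0\}\le B^*\le j_0+1$.*

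*(d) $\gamma_B(0)\le\gamma_B(1)$.*

*Proof.* (a) If $u_j\ge a_{j-1}$, then (4) gives $2su_j\le1+2u_j$, so $(s-1)u_j\le1/2$. Otherwise both positive parts in (4) vanish, because $a_{j-1}\le v_{j-1}$. Then $2su_j=1+2a_{j-1}>1+2u_j$.

(b) In the first alternative of (a), $s\ge3$ gives $2a_{j-1}<v_j\le2a_j$ and $v_j\le s/(2s-2)<1$. In the second alternative the claims are immediate.

(c) By (b), $B^*-1$ is the first $j$ with $a_j=1/2$ when $q=1$. For every $q$ we have $a_1=(s-1)/(2s+n)<1/2$, and (a) gives
$$a_j\ge\min\{(s-1)^j/(2s+n),\,1/2\}.\tag{5}$$
Hence $3\le B^*\le j_0+1$. Using $x_+\ge x$ in (4) gives
$$(2s+n)u_j\le1+[(s-1)(n+2)+q]\,u_{j-1}.\tag{6}$$
For $q=1$ this implies $u_j\le1/(2s+n)+(s-1)u_{j-1}$, so $a_j\le(s-1)^{j+1}/(2s+n)$. Therefore $B^*\ge j_0$.

(d) We may assume $\gamma_B(0)>1/2$. For $q=0$ the first alternative of (a) then holds for all $j\le B$, and (6) is an equality. Also, (5) gives
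$$B\le(s-1)^{B-1}<\frac{s+n/2}{s-1}\le\frac{n+6}4.$$
By induction on (6), the value of $u_B$ for $q=1$ exceeds that for $q=0$ by a factor of at most
$$\Big(1+\frac1{2(n+2)}\Big)^{B-1}\le \exp(1/8)<\frac{2(s-1)}s.$$
So $v_B$ for $q=1$ is at most $2a_B$ for $q=0$. □

For a target loss $L=N^\gamma$, define the scales
$$h_j=L^{-u_j},\qquad\eta_j=L^{-v_j}=h_j^s,\qquad\delta_j=L^{-a_j},\qquad b_j=\min\{h_j,\delta_{j-1}\}.$$
Equation (4) then reads
$$\eta_j^{-2}\max\Big\{1,\frac{\delta_{j-1}}{h_j}\Big\}^{d}\max\Big\{1,\frac{\eta_{j-1}}{h_j}\Big\}^{q}=\frac L{\delta_{j-1}^2}.\tag{7}$$
This identity remains true with $b_j$ in place of $h_j$, since all the maxima equal one when $b_j\ne h_j$. Lemma 3(a) also gives
$$\eta_j/b_j=\delta_j,\qquad\text{and }\ \delta_j/b_j=\eta_j/b_j^2\ \text{ is a negative power of }N\text{ if }a_{j-1}<1/2.\tag{8}$$

## 4. Main result.

The control explores on successively finer grids and then posts one or two fixed prices. For a set $I$ of resources, $A_I$ and $c_I$ denote the corresponding rows.

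---

**Shrinking Grid Control (SGC)**

**Input parameters:** $s$, $B$, $q$. Set $\gamma=\gamma_B(q)$, $L=N^\gamma$ and $W_j=(\log N)^{(n+3)^{j-1}}$.

**Stage 1 (Exploration).** For $j=1,2,\dots$:

a. If $j=1$, let $\mathcal Z_1=b_1\mathbb Z^n\cap\mathcal P$ and $w_1\equiv1$. If $j\ge2$, let
$$w_j(z)=1+\frac{|z-\hat p_{j-1}|}{\delta_{j-1}}+\frac{|A_I\tilde\lambda_{j-1}(z)-c_I|}{\eta_{j-1}+b_j},\qquad\mathcal Z_j=\{z\in b_j\mathbb Z^n\cap\mathcal U_{j-1}:w_j(z)\le W_j\}.$$

b. Post each $z\in\mathcal Z_j$ for $M_j(z)=\lceil\eta_j^{-2}w_j(z)^{-(n+3)}\rceil$ consecutive periods.

c. *Review.* Let $f_j(z)$ be the mean sales at $z$. Put $\tilde\lambda_j=\mathcal Sf_j$ on $\mathcal U_j=\mathcal U(\mathcal Z_j)$, and let $\hat p_j$ solve the corresponding problem $\tilde{\mathbf P}$.

d. If $j=1$, mark the resources with $c_i-(A\tilde\lambda_1(\hat p_1))_i\le1/\log N$. If none is marked, reset $q$ to $0$, keeping $\gamma$ and $L$. Let $I$ consist of $q$ marked resources.

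e. If $N\delta_j^2\le L$, set $J=j$ and go to Stage 2.

**Stage 2 (Exploitation).** Let $t_1$ be the last period of Stage 1. Put $y=\tilde\lambda_J(\hat p_J)$ and $X_t=\sum_{t'\le t}(D_{t'}-y)$.

a. If $q=0$, post $\hat p_J$ for the rest of the season.

b. If $q\ge1$ and $\gamma>1/2$, post for the rest of the season a solution $\bar p\in\mathcal U_J$ of
$$\tilde\lambda_J(\bar p)=y-X_{t_1}/(N-t_1).$$

c. If $q\ge1$ and $\gamma=1/2$, post $\hat p_J$ through period $t_2=\lceil N/2\rceil$. *Review*, and let $\bar D$ be the mean sales in this batch. Post for the rest of the season a solution $\bar p\in\mathcal U_J$ of
$$\tilde\lambda_J(\bar p)=y-X_{t_2}/(N-t_2)-(\bar D-y).$$

The control stops when the season ends. If an instruction cannot be carried out, or would need more than $B$ reviews, it posts the turn-off prices from then on.

---

The scales for $j=1$ do not depend on $q$, so the reset in Step 1(d) is consistent.

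The design can be read from (7). After review $j-1$, demand is known to accuracy $\eta_{j-1}$ and $p^D$ to accuracy $\delta_{j-1}$. The binding constraints confine $p^D$ to a thin region, of width $\delta_{j-1}$ in $d$ directions and $\eta_{j-1}$ in the other $q$. A period spent there loses about $\delta_{j-1}^2$, so the right side of (7) is the number of periods the seller can afford. The left side is the number needed to learn demand on this region to accuracy $\eta_j$.

**Theorem 1.** *Assume R1–R4 and S, and let $B\ge1$. Run SGC with $q=1$, or with $q$ equal to the number of binding resources. Then SGC uses at most $B$ reviews, and there is a constant $M$ independent of $k$ such that*
$$\rho^{SGC}(k)\le M\,k^{\gamma_B(q)}.$$
*In particular, with $q=1$ and $B=B^*\le1+\lceil\log(s+n/2)/\log(s-1)\rceil$, the loss is $\mathcal O(\sqrt k)$ on every instance. If $(s-1)^2\ge s+n/2$, then $B^*=3$.*

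The constant $M$ depends on $\lambda$ only through the bounds in R1–R4 and S and the smallest positive slack $c_i-(A\lambda^D)_i$.

**Theorem 2.** *Let $s\ge3$, $B\ge1$ and $0\le q\le n-1$. There are a network and a family $\mathcal F$ of demand functions, each with exactly $q$ binding resources, that satisfy R1–R4 and S with common constants and have the following properties.*

*(a) There is $\kappa>0$ such that, for all large $k$, every control with $B$ reviews has loss at least $\kappa k^{\gamma_B(q)}$ on some member of $\mathcal F$.*

*(b) For every sequence $(\pi_k)$ of controls with $B$ reviews, some fixed member of $\mathcal F$ satisfies*
$$\limsup_{k\to\infty}\frac{\log\rho^{\pi_k}(k)}{\log k}\ge\gamma_B(q).$$

For $n\ge2$, the theorems show that $\gamma_B(1)$ is the best exponent that $B$ reviews can guarantee on all instances. Hence $B^*$ is exactly the number of reviews needed for square-root loss. It is never less than three.

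With one review, $\gamma_1(1)=(2s+n)/(3s+n)$, so the exponent of [3] is optimal for such controls. With two reviews, Lemma 3(b) gives
$$\gamma_2(1)<\frac1{1+2a_1}=\frac{2s+n}{4s+n-2}<\frac{s+n}{2s+n-2},$$
which improves (1) for all $n$ and $s$. Table 1 gives some values.

**Table 1.** Exponent of $k$ in the loss bounds for NSC and for SGC with $q=1$.

| $n$ | $s$ | NSC [6] | $B=1$ | $B=2$ | $B=3$ | $B=4$ | $B=5$ |
|---|---|---|---|---|---|---|---|
| 2 | 4 | 0.750 | 0.714 | 0.556 | 0.5 | 0.5 | 0.5 |
| 10 | 4 | 0.875 | 0.818 | 0.600 | 0.5 | 0.5 | 0.5 |
| 100 | 4 | 0.981 | 0.964 | 0.875 | 0.694 | 0.546 | 0.5 |
| 100 | 10 | 0.932 | 0.923 | 0.635 | 0.5 | 0.5 | 0.5 |

**Remark 1 (What the seller must know).** With $s=3$ and $q=1$, SGC needs no information about demand. Under R1–R4 alone, its loss is then $\mathcal O(\sqrt k)$ with at most $1+\lceil\log_2(3+n/2)\rceil$ reviews. For infinitely differentiable demand, where [6] obtains $\mathcal O(k^{1/2+\epsilon}\log k)$, one may take $s$ large and use three reviews. Strict complementarity is not required.

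**Remark 2 (Scope of the improvement).** Our bounds concern the dependence on $k$ and on the number of reviews. The constant $M$ grows at least exponentially with $n$ in our analysis, whereas [5], [13] and [14] have polynomial dependence on $n$ and assume less smoothness. Also, a review is not a price change: the exploration schedules contain many prices, all fixed in advance.

## 5. Proof of Theorem 1.

### 5.1. Key ideas and outline of the proof.

Part 1 bounds the accuracy and cost of exploration. It avoids logarithmic factors as follows. Uniform error bounds, which contain logarithms, are used only to place $\hat p_j$ within one grid step of $p^D$. The remaining error depends on a bounded number of sample means. Because $M_j(z)$ decays polynomially in $w_j(z)$, an unusually large error at one review is amplified only polynomially at the next, and all moments stay bounded. Part 2 treats exploitation, and Part 3 accounts for stock-outs.

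Since the loss is always $\mathcal O(N)$, we may assume that $k$ is large. We first analyze a *shadow system* in which products are never closed for lack of capacity. We couple it to the real system so that the two agree until the first closure.

In the shadow system, let $\mathcal E$ be the event that
$$\Big|\sum_{t=t'+1}^{t''}\Delta_t\Big|\le\sqrt{t''-t'}\,\log N\qquad\text{for all }0\le t'<t''\le N.$$
The Azuma–Hoeffding inequality gives $\mathbb P(\mathcal E^c)\le2nN^2\exp(-2\log^2N/n)=\mathcal O(1/N)$. Let $\mathcal E_j\supset\mathcal E$ be the same event restricted to the first $j$ batches.

From now on, $q$ denotes $0$ if no resource is binding, and the input value otherwise. The scales and the index $J$ are computed with this value. We show below that, on $\mathcal E_1$, SGC uses the same value. The reviews are counted as follows.

- If $q=0$, then $\gamma\ge\gamma_B(0)$ by Lemma 3(d), so $J\le B$.
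- If $q\ge1$ and $\gamma>1/2$, then $2a_{B-1}<v_B\le2a_B$ by Lemma 3(b). Hence $J=B$ and $N\eta_J=L$.
- If $q\ge1$ and $\gamma=1/2$, then $a_{B-1}=1/2$. Hence $J\le B-1$, which leaves one review for Stage 2. Here $\delta_J=N^{-1/4}$.

For $j\le J$ we have $N\delta_{j-1}^2>L\ge\sqrt N$. All these quantities are powers of $N$, so
$$L/\delta_{j-1}^2=o(N)\qquad\text{and}\qquad a_{j-1}<1/2.\tag{9}$$
In particular, (8) applies.

### 5.2. Part 1: Exploration.

Call $z\in b_j\mathbb Z^n$ a *core point* of batch $j$ if $|z-p^D|_\infty\le(s+1)b_j$. There are at most $(2s+3)^n$ such points. Define
$$\xi_j=1+\max_{z\text{ core}}\sqrt{M_j(z)}\,|f_j(z)-\lambda(z)|,\qquad Z_0=1,\qquad Z_j=K_1\,\xi_j\,Z_{j-1}^{(n+3)/2},$$
where $K_1\ge1$ is a constant. Part (a) of the next lemma shows that $\xi_j$ is well defined on $\mathcal E_{j-1}$.

**Lemma 4.** *For a suitable $K_1$, all large $k$ and $1\le j\le J$, the following hold.*

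*(a) On $\mathcal E_{j-1}$, all core points belong to $\mathcal Z_j$, batch $j$ has at most $KL/\delta_{j-1}^2$ periods, and*
$$\sum_{t\text{ in batch }j}|p_t-p^D|^2\le KZ_{j-1}^2L.$$

*(b) On $\mathcal E_j$, we have $Z_j=o(W_{j+1})$ and $\mathsf{Ball}(p^D,b_j)\subset\mathcal U_j$. Also, $|\tilde\lambda_j-\lambda|=o(b_j^2)$ uniformly on $\mathcal U_j$, and*
$$|\tilde\lambda_j-\lambda|\le Z_j\eta_j,\qquad|\nabla\tilde\lambda_j-\nabla\lambda|\le Z_j\delta_j\qquad\text{on }\mathsf{Ball}(p^D,b_j),\tag{10}$$
$$|\hat p_j-p^D|\le Z_j\delta_j,\qquad\mu'(c-A\tilde\lambda_j(\hat p_j))\le Z_j^2\delta_j^2.\tag{11}$$

*(c) On $\mathcal E_1$, the marked resources are exactly the binding ones.*

*Proof.* We prove (a) and (b) by induction on $j$. Note that (b) for $j=1$ gives $|\tilde\lambda_1(\hat p_1)-\lambda^D|\le KZ_1\delta_1=o(1/\log N)$, which implies (c). For $j\ge2$ we may therefore use $A_I\lambda^D=c_I$.

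*Core points.* For $j=1$, they lie in $\mathcal P$ by R4 and have $w_1=1$. Let $j\ge2$. Since $b_j\le\delta_{j-1}=o(b_{j-1})$, a core point $z$ lies in $\mathsf{Ball}(p^D,b_{j-1})\subset\mathcal U_{j-1}$. By (10) and (11) for $j-1$,
$$|z-\hat p_{j-1}|\le Kb_j+Z_{j-1}\delta_{j-1},\qquad|A_I\tilde\lambda_{j-1}(z)-c_I|\le K(Z_{j-1}\eta_{j-1}+b_j).$$
Thus, with $K$ independent of $K_1$,
$$w_j(z)\le KZ_{j-1}\le W_j,\tag{12}$$
and $z\in\mathcal Z_j$.

*Length and cost.* The first batch has at most $K\eta_1^{-2}b_1^{-n}=KL$ periods, which proves (a) for $j=1$.

Let $j\ge2$. Every point of $\mathcal Z_j$ is within $2W_j\delta_{j-1}=o(b_{j-1})$ of $p^D$. By (10), $\tilde\lambda_{j-1}$ is bi-Lipschitz on $\mathsf{Ball}(p^D,b_{j-1})$, with constants independent of $k$. For $w\ge1$, it maps the points $z\in\mathcal Z_j$ with $w_j(z)\le w$ to a $\kappa b_j$-separated subset of
$$\{x:\ |x-\tilde\lambda_{j-1}(\hat p_{j-1})|\le Kw\delta_{j-1},\ \ |A_Ix-c_I|\le w(\eta_{j-1}+b_j)\}.$$
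The matrix $A_I$ has rank $q$, and $b_j\le\delta_{j-1}$. Comparing volumes, the number of these points is at most
$$Kw^n(\delta_{j-1}/b_j)^d(1+\eta_{j-1}/b_j)^q.$$
The rounding in $M_j(z)$ costs a factor of at most two, because $\eta_j^{-2}W_j^{-(n+3)}\ge1$. Summing over dyadic ranges of $w$ and using (7),
$$\sum_{z\in\mathcal Z_j}M_j(z)w_j(z)^2\le2\eta_j^{-2}\sum_{z\in\mathcal Z_j}w_j(z)^{-(n+1)}\le KL/\delta_{j-1}^2.$$
This bounds the length, and by (9) the batch fits within the season. It also bounds the cost, since $|z-p^D|\le(w_j(z)+Z_{j-1})\delta_{j-1}$.

*Accuracy.* On $\mathcal E_j$ we have $\xi_j\le2\log N$, so $Z_j\le2K_1W_j^{(n+5)/2}=o(W_{j+1})$. Every sample mean in the batch has error at most $\eta_jW_j^{(n+3)/2}\log N$. Since $b_j^s\le\eta_j$, Lemma 1 and (8) give $|\tilde\lambda_j-\lambda|=o(b_j^2)$ on $\mathcal U_j$.

All neighbors of points of $\mathsf{Ball}(p^D,b_j)$ are core points, so this ball lies in $\mathcal U_j$. By (12), the sample means at core points have error at most $K\xi_jZ_{j-1}^{(n+3)/2}\eta_j$. If $K_1$ is large enough, Lemma 1 and $\eta_j/b_j=\delta_j$ now give (10), and Lemma 2(b) gives (11). □

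Write $Z=Z_J$, which is at least every earlier $Z_j$. Given any history in $\mathcal E_{j-1}$, Hoeffding's inequality bounds each moment of $\xi_j$ by a constant. The variable $Z^2$ is a constant times a product of fixed powers of $\xi_1,\dots,\xi_J$. Conditioning successively gives
$$\mathbb E[Z^2\mathbf 1_{\mathcal E}]\le K.\tag{13}$$
On $\mathcal E$, $Z$ is at most a fixed power of $\log N$, so $Z\delta_J=o(b_J)$.

### 5.3. Part 2: Exploitation.

Let $\Xi=\max_{t\le N}|\sum_{t'\le t}\Delta_{t'}|$. Doob's inequality gives $\mathbb E\,\Xi\le2\sqrt N\le2L$.

**Lemma 5.** *On $\mathcal E$, Stage 2 is well defined and all its prices are within $KZ\delta_J$ of $p^D$. If $q\ge1$, then also $|X_N|\le K(Z^2L+\Xi)$.*

*Proof.* For $q=0$ the claim is (11). Let $q\ge1$. By Lemma 4,
$$t_1\le KL/\delta_{J-1}^2=o(N),\qquad\sum_{t\le t_1}|p_t-p^D|^2\le KZ^2L,\qquad|y-\lambda^D|\le KZ\delta_J.$$
Using the Cauchy–Schwarz inequality and $t_1\delta_J^2\le L$,
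$$|X_{t_1}|\le\sqrt{t_1}\log N+\sum_{t\le t_1}|\lambda(p_t)-\lambda^D|+t_1|y-\lambda^D|\le KZ\sqrt{t_1L}.\tag{14}$$

*Case $\gamma>1/2$.* Here $L/N=\eta_J$, so (14) and $b_J\le\delta_{J-1}$ give
$$\frac{|X_{t_1}|}{N-t_1}\le\frac{KZ\eta_J}{\delta_{J-1}}\le KZ\delta_J.$$
The right side of the equation in Step 2(b) is therefore within $KZ\delta_J=o(b_J)$ of $\lambda^D$. By Lemma 2(a), $\bar p$ exists and lies in $\mathsf{Ball}(p^D,b_J)$. By (10),
$$\Big|\lambda(\bar p)-y+\frac{X_{t_1}}{N-t_1}\Big|\le Z\eta_J.$$
It follows that $|\bar p-p^D|\le KZ\delta_J$ and $|X_N|\le NZ\eta_J+2\Xi=ZL+2\Xi$.

*Case $\gamma=1/2$.* Here $\delta_J=\sqrt{L/N}=N^{-1/4}$. We have
$$|\bar D-y|\le Z\eta_J+KN^{-1/2}\log N\le KZ\delta_J,$$
and with (14) this gives $|X_{t_2}|\le KNZ\delta_J$. As in the first case, $\bar p$ exists, lies in $\mathsf{Ball}(p^D,b_J)$, and satisfies $|\bar p-p^D|\le KZ\delta_J$.

By the derivative bound in (10), $\lambda-\tilde\lambda_J$ changes by at most $KZ^2\delta_J^2$ between $\hat p_J$ and $\bar p$. Its value at $\hat p_J$ is $\lambda(\hat p_J)-y$. The equation in Step 2(c) therefore gives
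$$\Big|\lambda(\bar p)-y+\frac{X_{t_2}}{N-t_2}\Big|\le|\bar D-\lambda(\hat p_J)|+KZ^2\delta_J^2\le\frac{K(\Xi+Z^2L)}N.$$
Multiplying by $N-t_2$ and adding the noise of the last batch gives the bound on $|X_N|$. □

### 5.4. Part 3: Stock-outs and total loss.

By (2), Lemmas 4 and 5, and $N\delta_J^2\le L$, on $\mathcal E$ we have
$$\sum_{t\le N}\Gamma(p_t)\le KZ^2L.\tag{15}$$

Suppose $q=0$. Then no resource is binding and $\mu=0$. On $\mathcal E$, total shadow consumption is $N(A\lambda^D+o(1))\preceq Nc-A\mathbf e$, so the real system never closes a product. The complement of $\mathcal E$ contributes $\mathcal O(1)$ to the loss. By (3), (13) and (15), $\rho^{SGC}(k)\le KL$.

Suppose $q\ge1$. On $\mathcal E$, (11) and Lemma 5 give
$$\mu'\Big(Nc-A\sum_tD_t\Big)=N\mu'(c-Ay)-\mu'AX_N\le K(Z^2L+\Xi).\tag{16}$$
Let $\tau$ be the first period after which the remaining capacity fails to be $\succeq A\mathbf e$, or $N$ if there is none. The two systems agree through period $\tau$, so their revenues differ by at most $K(N-\tau)$.

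Suppose $\mathcal E$ holds and $\tau<N$, and let $i$ be a resource that runs low at time $\tau$. Since $Ay\preceq c$, its total shadow consumption is at most $Nc_i+(AX_N)_i$. Its shadow consumption after $\tau$ is therefore at most $K(1+|X_N|)$.

On the other hand, let $l=N-\max\{\tau,t_1\}$. The last $l$ prices are within $o(1)$ of $p^D$, and $(A\lambda^D)_i>0$. These periods thus consume at least $\kappa l-K\sqrt l\log N$ units of resource $i$. Hence
$$l\le K(|X_N|+\log^2N)=o(N).$$
Since $N-t_1\ge N/2$, this forces $\tau>t_1$, so that
$$N-\tau=l\le K(Z^2L+\Xi).\tag{17}$$
Combining (3) with (13) and (15)–(17) gives $\rho^{SGC}(k)\le KL=K(kT)^\gamma$. □

## 6. Proof of Theorem 2.

We hide the optimal price under $B$ nested perturbations of demand. The $j$th perturbation is placed where batch $j$ is unlikely to sample enough to detect it. Throughout this section, $\gamma=\gamma_B(q)$ and $L=N^\gamma$.

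### 6.1. The family of instances.

Let $\mathcal P=[0,1]^n$, let $A$ be the identity matrix, and put $\beta=1/(2n)$. Set $c_i=\beta/4$ and $x^0_i=3/4$ for $i\le q$. Set $c_i=1$ and $x_i^0=1/2$ for $i>q$. Products $i>q$, which include product $n$, are never closed.

The family $\mathcal F$ consists of the functions
$$\lambda_i(p)=\begin{cases}\beta\,(1-p_i+g_i(p)),&i\le q,\\ \beta\,(1-p_i+g_i(p)/p_i),&i>q,\end{cases}$$
where $g$ is $s$ times continuously differentiable, vanishes outside $\mathsf{Ball}(x^0,1/8)$, and satisfies $\|g\|_{C^s}\le\epsilon_1$.

Take $\epsilon_1$ small. Then $\lambda$ is a small $C^2$ perturbation of an invertible affine map and agrees with it outside the ball. Hence it is a diffeomorphism of $\mathcal P$ onto $[0,\beta]^n$, the turn-off prices equal one, and $\phi$ is $C^2$-close to $\sum_iy_i(1-y_i/\beta)$.

For $g=0$ we have $p^D=x^0$, and the first $q$ multipliers equal $1/2$. By continuity, R1–R4 and S hold uniformly on $\mathcal F$, with $|p^D-x^0|\le1/8$. Exactly the first $q$ resources bind, and their multipliers are at least $1/4$.

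Let $C_{N,1}$ be the final stock of resource 1. By (2) and (3),
$$\rho^\pi(k)\ge\kappa\,\mathbb EV,\qquad V=\sum_t|p_t-p^D|^2+\mathbf 1_{\{q\ge1\}}C_{N,1}.\tag{18}$$
A period in which some product is closed has a price outside $\mathsf{Ball}(x^0,1/8)$ and adds at least $1/64$ to $V$.

We use two facts about the Kullback–Leibler divergence. First, all $n+1$ outcomes of a period have probabilities bounded away from zero on this ball, and all members of $\mathcal F$ agree outside it. So the one-period divergence between members $\lambda$ and $\bar\lambda$ at price $p$ is at most $K|\lambda(p)-\bar\lambda(p)|^2$. Second, for any laws $\mathbb Q,\mathbb P$ and any event $H$, the data-processing inequality gives
$$\mathbb Q(H)\log\frac1{\mathbb P(H)}\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2.\tag{19}$$

Say that $g$ is *centered at $x$* if $|x-x^0|<1/16$ and, in a neighborhood of $x$,
$$g_i(p)=x_i-3/4\quad(i\le q),\qquad g_i(p)=(2x_i-1)p_i+\text{constant}\quad(i>q).\tag{20}$$
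Demand is then separable near $x$. For $i\le q$ we have $\lambda_i(x)=c_i$ and $\partial_i\phi(\lambda(x))=x_i-1/4>0$. For $i>q$ we have $\partial_i\phi(\lambda(x))=0$. These are the optimality conditions, so $p^D=x$.

**Proposition 1.** *Let $g^\circ$ be centered, with $\|g^\circ\|_{C^s}<\epsilon_1$, and let $0<\epsilon<\epsilon_1-\|g^\circ\|_{C^s}$. There is $\kappa>0$ such that, for all large $k$, every control with $B$ reviews has loss at least $\kappa L$ for some centered $g$ with $\|g-g^\circ\|_{C^s}\le\epsilon$.*

Theorem 2(a) is the case $g^\circ=0$.

For part (b), let $\mathcal X$ be the $C^s$-closure of the centered functions of norm less than $\epsilon_1$. For fixed $k$, the loss of $\pi_k$ is continuous in $g$. By Proposition 1, for each integer $l\ge1$ the set
$$\{g\in\mathcal X:\rho^{\pi_k}(k)>k^{\gamma-1/l}\text{ for some }k\ge l\}$$
is open and dense in $\mathcal X$. Baire's theorem gives a function that belongs to all these sets, which proves (b).

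### 6.2. Proof of Proposition 1.

Let $g^\circ$ be centered at $x_{-1}$. Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals one on $\mathsf{Ball}(0,1/2)$ and vanishes outside $\mathsf{Ball}(0,1)$. Put $\chi_0(p)=\chi(8(p-x^0))$. For $x,\zeta\in\mathbb R^n$, define
$$G_i^{x,\zeta}(p)=\zeta_i\quad(i\le q),\qquad G_i^{x,\zeta}(p)=2\zeta_i(p_i-x_i)\quad(i>q).$$
Adding $G^{x,\zeta}$ to a function of the form (20) replaces $x$ by $x+\zeta$.

**Step 1: The case $\gamma=1/2$.** This is the usual two-point argument (cf. [2], [4]). Let $\zeta=(0,\dots,0,N^{-1/4})$. Let $\mathbb Q$ and $\mathbb P$ be the laws under $g^\circ$ and $g^\circ+\chi_0G^{x_{-1},\zeta}$, and put $S=\sum_t|p_t-x_{-1}|^2$.

If $\mathbb E_{\mathbb Q}S>\sqrt N/8$, then (18) gives the claim with $g=g^\circ$. Otherwise $\mathrm{KL}(\mathbb Q\|\mathbb P)\le KN^{-1/2}\mathbb E_{\mathbb Q}S\le K$ and $\mathbb Q(S\le\sqrt N/4)\ge1/2$. By (19), this event has $\mathbb P$-probability at least $\kappa$. On it, the triangle inequality gives $\sum_t|p_t-x_{-1}-\zeta|^2\ge\sqrt N/4$, and (18) again gives the claim.

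For the rest of the proof, let $\gamma>1/2$. By Lemma 3, $a_{B-1}<1/2$, so $\delta_j=h_j^{s-1}$ for $j<B$. The same holds for $j=B$ if $q=0$. Lemma 3(b) also gives $L/\delta_{B-1}^2=o(N)$.

**Step 2: A random demand function.** Let $\theta_0,\dots,\theta_B$ be independent and uniform on $[-1,1]^n$, and let $\alpha>0$ be a small constant. For $0\le j\le B$, put
$$\zeta_{j,i}=\alpha\theta_{j,i}h_j^s\quad(i\le q),\qquad\zeta_{j,i}=\alpha\theta_{j,i}h_j^{s-1}\quad(i>q),\qquad x_j=x_{j-1}+\zeta_j.$$
For $j\ge1$, let $\chi_j(p)=\chi((p-x_{j-1})/h_j)$. Define
$$g^{(j)}=g^\circ+\sum_{l=0}^j\chi_l\,G^{x_{l-1},\zeta_l},$$
and let $\lambda^{(j)}$ be the corresponding demand function. The $l$th summand has supremum at most $K\alpha\eta_l$ and $C^s$ norm at most $K\alpha$. For small $\alpha$ and large $k$, every $\lambda^{(j)}$ is therefore in $\mathcal F$, and $\|g^{(B)}-g^\circ\|_{C^s}\le\epsilon$.

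Moreover, $|x_B-x_{-1}|\le K\alpha$, and for $j\ge1$ we have $|x_B-x_{j-1}|\le K\sum_{l\ge j}h_l^{s-1}=o(h_j)$. So near $x_B$ all the cutoffs equal one and $g^\circ$ has the form (20). Hence $g^{(B)}$ is centered at $x_B$.

Let $\mathbb P$ be the joint law of $\theta_0,\dots,\theta_B$ and the selling history when demand is $\lambda^{(B)}$. Define $V$ with $p^D=x_B$. By (18), it suffices to show that $\mathbb P(V\ge\kappa L)\ge\kappa$. Constants may now depend on $\alpha$.

**Step 3: A comparison law.** Call batch $j\le B$ *long* if its length exceeds $L/\delta_{j-1}^2$. Let $j^*$ be the first long batch, or $B+1$ if there is none. Define $\mathbb Q$ like $\mathbb P$, except that sales in each batch $j<j^*$ are generated from $\lambda^{(j-1)}$. This is well defined, because the length of a batch is chosen before it starts.

Under $\mathbb Q$, on the event $\{j^*\ge j\}$, the batches before $j$ involve only $\theta_0,\dots,\theta_{j-2}$. We therefore have the following property.

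$(\dagger)$ *Given $\{j^*\ge j\}$, the history before batch $j$, the schedule of batch $j$, and $\theta_0,\dots,\theta_{j-2}$, the vectors $\theta_{j-1},\dots,\theta_B$ are independent and uniform.*

By the chain rule,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le K\sum_{j=1}^B\sum_{l=j}^B\eta_l^2\;\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\{j<j^*\}}\sum_{t\text{ in batch }j}\mathbf 1_{\{|p_t-x_{l-1}|\le h_l\}}\Big].$$
Replacing $p_t$ by the scheduled price can only increase the right side, since periods with a closed product contribute nothing.

Apply $(\dagger)$ and condition also on $\theta_0,\dots,\theta_{l-2}$. Then $x_{l-1}$ is uniform on a box with $d$ sides of length $2\alpha\delta_{l-1}$ and $q$ sides of length $2\alpha\eta_{l-1}$. A given scheduled price is within $h_l$ of it with probability at most
$$K\min\{1,h_l/\delta_{l-1}\}^d\min\{1,h_l/\eta_{l-1}\}^q.$$
A batch $j<j^*$ has at most $L/\delta_{j-1}^2\le L/\delta_{l-1}^2$ periods. By (7), each pair $(j,l)$ contributes at most a constant. Therefore
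$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le K.\tag{21}$$

**Step 4: The loss under $\mathbb Q$.** Condition on $j^*=j$ and on the data listed in $(\dagger)$. We show in each case that $V\ge\kappa L$ with probability at least $1/3$.

*Case $j\le B$.* The last coordinate of $x_B$ is $\alpha\delta_{j-1}\theta_{j-1,n}$ plus terms that do not involve $\theta_{j-1}$. In each period of batch $j$, the price of product $n$ is thus within $\alpha\delta_{j-1}/4$ of this coordinate with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ it is farther away in at least half of the periods. Since the batch is long, this gives $V\ge\alpha^2L/32$.

*Case $j=B+1$ and $q=0$.* The last batch has at least $N-BL/\delta_{B-1}^2\ge N/2$ periods. The same argument gives $V\ge\alpha^2N\delta_B^2/64=\alpha^2L/64$ with probability at least $1/2$.

*Case $j=B+1$ and $q\ge1$.* Again the last batch has at least $N/2$ periods, and now $N\eta_B=L$. Suppose first that at least $N/4$ of its scheduled prices lie outside $\mathsf{Ball}(x_{B-1},h_B/2)$. The corresponding posted prices are at least $h_B/4$ from $x_B$, so $V\ge Nh_B^2/64\ge L/64$.

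Otherwise, $\chi_B=1$ at $N/4$ or more of the scheduled prices. Let $Y$ be the total demand for product 1 in the last batch at the scheduled prices. Couple it with actual sales so that they agree in every period with no closed product. Let $\bar C$ be the stock of resource 1 at the start of the batch.

Given $\theta_B$, the mean of $Y$ is an affine function of $\theta_{B,1}$ with slope at least $\alpha\beta\eta_BN/4=\alpha\beta L/4$. With probability at least $1/2$, this mean differs from $\bar C$ by at least $\alpha\beta L/8$. The conditional variance of $Y$ is at most $N=o(L^2)$. By Chebyshev's inequality, with probability at least $1/3$,
$$|Y-\bar C|\ge\alpha\beta L/16.$$
Let $U$ be the number of periods in the last batch with a closed product. Actual sales of product 1 in the batch equal $\bar C-C_{N,1}$ and differ from $Y$ by at most $U$. Hence
$$|Y-\bar C|\le U+C_{N,1}\le64V,$$
which settles this case.

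We have shown that $\mathbb Q(V\ge\kappa L)\ge1/3$. By (19) and (21), the same event has $\mathbb P$-probability bounded away from zero. By (18), some realization of $g^{(B)}$ has loss at least $\kappa L$. □

## 7. Closing remarks.

In the nonparametric network model of [6], the optimal loss of order $\sqrt k$ can be attained with a bounded number of reviews, and the recursion (4) gives the exact cost of using fewer. Binding capacity affects this cost in two ways. It makes errors in the demand level costly to first order, but it also confines the optimal price to a thinner region, which speeds up learning.

Two questions remain open here. Our lower bound requires fewer binding resources than products, and we do not claim that Theorem 1 is sharp when $q=n$. We also do not know whether a bounded number of reviews is compatible with a loss that is polynomial in $n$, as in [5], [13] and [14].

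## References

[1] Belitser E, Ghosal S, van Zanten H (2012) Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Ann. Statist.* 40:2850–2876.

[2] Besbes O, Zeevi A (2009) Dynamic pricing without knowing the demand function: Risk bounds and near-optimal algorithms. *Oper. Res.* 57:1407–1420.

[3] Besbes O, Zeevi A (2012) Blind network revenue management. *Oper. Res.* 60:1537–1550.

[4] Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Oper. Res.* 60:965–980.

[5] Chang X, Chen X, Wang Y, Zeng Z (2025) Continuum-armed bandit optimization with batch pairwise comparison oracles. arXiv:2505.22361.

[6] Chen Q, Jasin S, Duenyas I (2019) A nonparametric self-adjusting control for joint learning and optimization of multi-product pricing with finite resource capacity. *Math. Oper. Res.* 44:601–631.

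[7] Duchi J, Ruan F, Yun C (2018) Minimax bounds on stochastic batched convex optimization. *Proc. 31st Conference on Learning Theory.*

[8] Feng Y, Huang Z, Wang T (2022) Lipschitz bandits with batched feedback. *Advances in Neural Information Processing Systems* 35.

[9] Gallego G, van Ryzin G (1997) A multiproduct dynamic pricing problem and its applications to network yield management. *Oper. Res.* 45:24–41.

[10] Gao Z, Han Y, Ren Z, Zhou Z (2019) Batched multi-armed bandits problem. *Advances in Neural Information Processing Systems* 32.

[11] Jasin S (2014) Reoptimization and self-adjusting price control for network revenue management. *Oper. Res.* 62:1168–1178.

[12] Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Oper. Res.* 62:1142–1167.

[13] Miao S, Wang Y. Network revenue management with nonparametric demand learning: $\sqrt T$-regret and polynomial dimension dependency. *Math. Oper. Res.*, doi:10.1287/moor.2022.0086.

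[14] Miao S, Wang Y (2024) Demand balancing in primal-dual optimization for blind network revenue management. arXiv:2404.04467.

[15] Perchet V, Rigollet P, Chassang S, Snowberg E (2016) Batched bandit problems. *Ann. Statist.* 44:660–681.

[16] Schumaker L (2007) *Spline Functions: Basic Theory*, 3rd ed. (Cambridge University Press).

[17] Simchi-Levi D, Xu Y, Zhao J (2019) Blind network revenue management and bandits with knapsacks under limited switches. arXiv:1911.01067.
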